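\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{condition}{Condition}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cross}{\mathsf{cross}}
\newcommand{\fail}{\mathsf{fail}}

\title{Stability without Learning in Unbounded State Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shah, Xie and Xu proposed stability as the goal of reinforcement learning with an unbounded state space, and asked how many samples per time step it requires. We show that for a large class of problems the answer is none. Call a Markov decision process (MDP) on $\Z^d$ controllable if its jumps are bounded and, at every state, the mean displacements of the actions surround the origin with a uniform margin. For $d\ge2$, we prove that \emph{every countable family of controllable MDPs is stabilized by one stationary policy}. The same holds for every countable union of finite-dimensional families. The policy sees only the current state and has no simulator, memory or clock. The dynamics may depend on the state arbitrarily, and the members of the family need not agree on the effect of any action. In particular, one policy stabilizes all computable controllable MDPs, together with all translation-invariant MDPs with bounded jumps that can be stabilized at all. Return times are linear and tails are exponential, up to a factor that grows as slowly as we wish. The result extends to the orthant. It fails in dimension one, already for two MDPs.
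\end{abstract}

\section{Introduction}

We study how much a controller must learn in order to keep an unknown system from drifting to infinity. Shah, Xie and Xu~\cite{SXX} made this goal, which they call stability, the criterion for reinforcement learning (RL) on unbounded state spaces. They argued that a policy prepared offline must fail, because the system eventually visits states about which the policy knows nothing. Their own policy is stationary, but it simulates the system at every step. Other methods replace the simulator by a memory that holds estimates or a search index. We show that in dimension two and higher, one can often do without both.

\medskip
\noindent{\bf A motivating example.} Four buttons move a point of $\Z^2$ one step north, south, east or west. They have been wired in one of the $24$ possible ways, and we do not know which. A controller that remembers its last few moves discovers the wiring at once. Suppose instead that we must write on each site, in advance, a probability distribution over the buttons. Can one such table bring the point back to the origin under every wiring?

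On the line, with two buttons, it cannot. Our main theorem says that in the plane it can. The same table works when each button has an unknown, finitely supported step distribution, provided only that a controller who knew these distributions could succeed.

\medskip
\noindent{\bf Natural attempts.} One could give each wiring its own sector of the plane, but a sector designed for a wrong wiring may carry the point to infinity. One could cycle through the wirings on ever wider annuli, imitating the Nussbaum gain~\cite{Nussbaum}. But noise eventually takes the point across a correct annulus, and the wider wrong annuli then keep it from returning. Deterministic intuition is also discouraging. Reversing all four buttons reverses the mean velocity field, so it turns an attractor into a repeller.

\medskip
\noindent{\bf Challenges.} A controller without memory can store information only in the state itself. To write to the state, it would seem to need some action whose effect is known. Here there is no such action. A region designed for one model may trap another model, or move it in any direction, and we must control this without knowing which occurs.

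\medskip
\noindent{\bf Questions of interest.} (a) For which families of unknown systems can the number of samples per step in~\cite{SXX} be reduced to zero? (b) What is lost in return times and tail bounds? (c) Which assumptions are really needed?

\medskip
\noindent{\bf Contributions.} We consider MDPs on $\Z^d$ or $\Z_+^d$ with finitely many actions.

\medskip
{\em Steering without Identification.} For $d\ge2$, take any finite-dimensional family of uniformly controllable MDPs and any direction. One stationary policy moves all members of the family in that direction (Theorem~\ref{thm:steer}). The key fact is that this property is closed under unions of such families.

\medskip
{\em One Stable Policy.} Every countable union of such families has a common stable stationary policy (Theorem~\ref{thm:main}). For any prescribed $g\to\infty$, the return time from $x$ is at most $\|x\|g(\|x\|)+1$, and the long-run tail is $O(e^{-r/g(r)})$. If the noise is nondegenerate, the policy can be deterministic.

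\medskip
{\em Limits.} The theorem fails in dimension one, fails for the class of all controllable MDPs, and fails if controllability is weakened to the Lyapunov condition of~\cite{SXX}. Moreover, with at least $d+2$ actions, a policy that stabilizes all controllable translation-invariant MDPs must violate that Lyapunov condition on one of them (Theorem~\ref{thm:limits}).

\begin{table}[t]
\centering\small
\caption{Resources used to control an unknown system on an unbounded space.}
\label{tab:one}
\smallskip
\begin{tabular}{lll}
\toprule
 & Setting & Resources\\
\midrule
This paper & Countably many parametric families; controllable & Current state only\\
\cite{SXX} & Optimal policy has a Lyapunov function and a gap & Simulator at every step\\
\cite{LXM,LyCore} & A stabilizing policy is known & Samples; estimated model\\
\cite{AS} & Parametric; each candidate stabilizes each model & Posterior distribution\\
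\cite{YSY} & Multi-server queues with unknown rates & Estimated rates\\
\cite{Martensson,FB,Li} & Linear plants, or a finite pool of controllers & Internal search state\\
\bottomrule
\end{tabular}
\end{table}

\medskip
\noindent{\bf Related work.} The closest results are the universal stabilizers of adaptive control~\cite{Nussbaum,Martensson,FB}, which search through candidate controllers by means of an internal variable. Theorem~\ref{thm:main} is a stochastic counterpart with no internal variable. To our knowledge, no earlier result gives a common stable stationary policy even for two arbitrary controllable MDPs. Table~\ref{tab:one} summarizes the comparison. Appendix~\ref{app:related} gives details and credits the ideas we borrow.

\medskip
\noindent{\bf Organization.} Section~\ref{sec:setup} sets up the problem. Section~\ref{sec:results} describes the policies and states the three theorems, which are proved in Appendices~\ref{app:steer}--\ref{app:limits}.

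\section{Setup and Problem Statement}\label{sec:setup}

\subsection{Families of Markov Decision Processes}

\noindent{\bf MDPs and stationary policies.} Fix a finite action set $\mA$. An MDP on $\Z^d$ is a transition kernel $p(x'|x,a)$; rewards play no role. A stationary policy $\pi$ assigns a distribution $\pi(\cdot|x)$ on $\mA$ to each state. Together, $p$ and $\pi$ define a Markov chain $(s_t)$. We call $\pi$ \emph{exploring} if $\inf_{x,a}\pi(a|x)>0$. We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for the closed ball, $e_i$ for the coordinate vectors and $\mathbf 1$ for their sum. The mean displacement of an action is
\[
v_p(x,a)=\sum_{x'}(x'-x)\,p(x'|x,a).
\]

\begin{condition}[Controllability]\label{cond:control}
For an integer $k\ge1$, an MDP is $k$-controllable if its jumps have length at most $k$ and
\[
\max_{a\in\mA}\ w\cdot v_p(x,a)\ge 1/k\qquad\text{for every state $x$ and unit vector $w$.}
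\]
It is controllable if it is $k$-controllable for some $k$.
\end{condition}

The displayed inequality says that the convex hull of the vectors $v_p(x,a)$, $a\in\mA$, contains $B(0,1/k)$. An MDP is \emph{elliptic} if $\inf_{x,a,i,\pm}p(x\pm e_i|x,a)>0$. It is \emph{homogeneous} if the law of the jump is finitely supported and depends only on the action.

\medskip
\noindent{\bf What is known in advance.} The controller knows only that the MDP lies in a family $\mF$. Let
\[
\dist(p,q)=\sup_{x,a}\|p(\cdot|x,a)-q(\cdot|x,a)\|_{\rm TV}.
\]
A family is \emph{finite-dimensional} if there is $D$ such that, for all $\delta\in(0,1/2]$, it can be covered by at most $\delta^{-D}$ sets of diameter at most $\delta$. Subsets and finite unions inherit this property.

\begin{condition}[Tame family]\label{cond:tame}
The family $\mF$ is a countable union of finite-dimensional families, and each of its members is controllable.
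\end{condition}

No common value of $k$ is required. The controllable homogeneous MDPs form a tame family. So do the controllable mixtures of a finite list of kernels, and so does every countable set of controllable MDPs.

\medskip
\noindent{\bf The orthant.} To cover queueing models, we allow almost arbitrary behavior near a boundary.

\begin{condition}[Orthant version]\label{cond:orthant}
An MDP on $\Z_+^d$ is an orthant version of $p$ if the following hold for some integer $k$.
\begin{enumerate}
\item Its jumps have length at most $k$, and it agrees with $p$ at all states with $\min_i x_i\ge k$.
\item From every state $x$, under uniformly random actions, with probability at least $1/k$ it visits within $k$ steps a state that is coordinatewise at least $x+\mathbf 1$.
\end{enumerate}
\end{condition}

For instance, add an idle action to the two-queue example of~\cite{SXX}, with arrival rates $\lambda_i>0$ and service rates $\mu_i$. Away from the boundary the mean displacements are $\lambda$, $\lambda-\mu_1e_1$ and $\lambda-\mu_2e_2$. They surround the origin exactly when $\lambda_1/\mu_1+\lambda_2/\mu_2<1$, and idling lets both queues grow.

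\subsection{Stability}

Let $\tau_\mK=\inf\{t\ge0:s_t\in\mK\}$. For a stationary policy, the definition of~\cite{SXX} takes the following form.

\begin{defn}[Stability]\label{def:stable}
A stationary policy is stable for an MDP if, for each $\theta\in(0,1)$, there is a bounded set $\mK$ such that for every initial state $x$,
\[
\limsup_{t\to\infty}\P_x(s_t\notin\mK)\le\theta\qquad\text{and}\qquad \E_x\tau_\mK<\infty .
\]
\end{defn}

For a history-dependent policy, \cite{SXX} also asks that the expected return time be bounded uniformly over the starting time. A policy satisfies the \emph{Lyapunov condition} of~\cite{SXX} if there are $\nu,\alpha>0$ and a function $L\ge0$ with bounded sublevel sets such that $L$ changes by at most $\nu$ in every possible transition, and has drift at most $-\alpha$ under the policy outside some sublevel set.

\medskip
\noindent{\bf Problem statement.} Given $\mF$, find one stationary policy that is stable for every $p\in\mF$.

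\section{A Universal Stable Policy}\label{sec:results}

We first move all members of a finite-dimensional family in a prescribed direction. We then use this to stabilize a tame family, and finally examine the assumptions.

\subsection{Steering an Unknown System}

Fix $\eps=1/(100d)$. For a unit vector $u$, let $W(u,c)$ be the set of unit vectors $w$ with $w\cdot u\ge c$.

\begin{defn}\label{def:advance}
A Markov chain advances a nonempty set $W$ of unit vectors at $x$ on scale $T$ if there is a stopping time $\sigma\le T$ with
\[
w\cdot\E_x[s_\sigma-x]\ge1/T\qquad\text{for all }w\in W.
\]
A family $\mG$ is steerable if, for every unit vector $u$, there are an exploring policy and an integer $T$ such that, under this policy, every $p\in\mG$ advances $W(u,\eps)$ on scale $T$ at every state.
\end{defn}

Since $W(u,\eps)$ is almost a hemisphere, this forces the mean displacement to be almost parallel to $u$.

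\medskip
\noindent{\bf Overview of policy.} A family of small diameter is easy to steer: at each state, mix the actions so that one member moves along $u$. The main step merges two steerable families $\mG^0$ and $\mG^1$.

We cut space into lanes of width about $M$, parallel to $u$, and give them types $0$ and $1$ as on a chessboard. In a lane of type $i$, the policy steers members of $\mG^i$ forward and away from the walls. Suppose the true system is in $\mG^0$. Whenever it comes near a lane of type $0$, it is captured with constant probability and carried forward for a distance exponential in $M$. In a lane of type $1$ anything may happen, and the danger is that this lane carries it backward.

\medskip
\noindent{\bf One-way lanes.} To prevent this, the lanes swerve left or right at regular intervals. The policy guides a forward-moving system through each swerve. But on the stretch where a backward-moving system first meets the swerve, the policy inside the lane is the same for left and right. That system has to guess, and a wrong guess brings it next to a lane of type $0$. A counting argument gives sequences of swerves that no member of the family guesses reliably. Backward trips then have mean length $O(M^2)$, and the forward trips win.

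\begin{thm}\label{thm:steer}
Let $d\ge2$ and $k\ge1$. Every finite-dimensional family of $k$-controllable MDPs on $\Z^d$ is steerable.
\end{thm}

\subsection{One Policy for a Tame Family}

\noindent{\bf Overview of policy.} Write $\mF$ as an increasing union of finite-dimensional families $\mF_k$ of $k$-controllable MDPs. On the $k$th of a sequence of annuli, steer all of $\mF_k$ inward, with a slight tilt away from the faces of the orthant. Each member of $\mF$ is then steered correctly on all but finitely many annuli.

\subsubsection{Stability Guarantees}

\begin{thm}\label{thm:main}
Let $d\ge2$, let $\mF$ satisfy Condition~\ref{cond:tame}, and let $g:[0,\infty)\to[1,\infty)$ be nondecreasing and unbounded. There is a stationary policy $\pi^\star$ that is stable for every member of $\mF$ and for every orthant version of every member. For each of these MDPs, there are a finite set $\mK$ and a constant $C$ such that, for all initial states $x$ and all $r\ge0$,
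\begin{equation}\label{eq:main}
\E_x\tau_\mK\le\|x\|\,g(\|x\|)+1,\qquad
\limsup_{t\to\infty}\P_x(\|s_t\|\ge r)\le Ce^{-r/g(r)}.
\end{equation}
If all members of $\mF$ are elliptic, then a deterministic stationary policy has these properties for all members of $\mF$.
\end{thm}

\begin{cor}\label{cor:all}
For every $d\ge2$ and every finite $\mA$, one stationary policy is stable for all of the following: the homogeneous MDPs that admit any stable policy, the controllable MDPs with computable transition probabilities, and the orthant versions of both.
\end{cor}

In a queueing model, this policy is told neither the rates nor which queue an action serves. In the elliptic case, Theorem~\ref{thm:main} is a statement about colorings. There is a coloring of $\Z^d$ by $\mA$ with the following property. Assign to the colors any finitely supported step distributions that charge all $\pm e_i$ and whose means surround the origin. Then the resulting walk is positive recurrent.

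\subsection{Limits of Stationary Policies}

\noindent{\bf The purpose.} We now show that the dimension bound, controllability, some restriction on the family, and randomization are all needed.

\begin{thm}\label{thm:limits}
Let $|\mA|\ge2$.
\begin{enumerate}
\item[(a)] If $d=1$, there are two controllable homogeneous MDPs with no common stable stationary policy.
\item[(b)] If $d\ge2$, there are two MDPs with bounded jumps, each having a policy that satisfies the Lyapunov condition, with no common stable stationary policy.
\item[(c)] If $d\ge2$ and $|\mA|\ge d+1$, no stationary policy is stable for all controllable MDPs.
\item[(d)] Let $d\ge2$ and $|\mA|\ge d+2$. A stationary policy that is stable for all controllable homogeneous MDPs is not deterministic, and it violates the Lyapunov condition on one of them.
\end{enumerate}
\end{thm}

Part (c) confirms the argument of~\cite{SXX} against offline policies when the MDP is otherwise unrestricted. Part (d) shows that their Lyapunov condition, imposed on the policy being executed, would exclude the universal policy of Corollary~\ref{cor:all}.

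\section{Conclusion}

For tame families of controllable systems, samples and memory are unnecessary for stability in every dimension but one. The transversal position of the state can record which model is being tried, even though no action has a known effect.

These are existence results. The set $\mK$ and the constant $C$ are very large, since the scale of the construction grows at least exponentially with each merger. We make no claim about cost or about efficient computation. Unlike~\cite{SXX}, we assume controllability and a lattice state space. It remains open how small the constants can be, and whether Theorem~\ref{thm:main} holds on $\R^d$.

\appendix

\section{Related Work}\label{app:related}

Work on RL with unbounded state spaces after~\cite{SXX} mostly aims at optimality, and obtains stability from a known stabilizing policy~\cite{LXM,LyCore} or from uniform ergodicity assumptions~\cite{AS}. Pavse et al.~\cite{Pavse} avoid both, with mainly empirical results. All of these methods learn from data.

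In queueing, MaxWeight~\cite{TE} is stationary and needs no arrival rates, but it needs the service rates and the network structure. Unknown service rates have been handled by storing estimates~\cite{YSY} or allocations~\cite{PWZ}. Unlu~\cite{Unlu} shows that, with two classes and two servers, essentially every switching-curve policy that ignores the rates is unstable for some stabilizable parameters. In all these models the controller knows which queue each action serves, which we do not assume.

In adaptive control, unknown plants are stabilized by dynamic or switching controllers~\cite{Nussbaum,Martensson,FB,Li}, and finite sets of linear plants by periodic controllers~\cite{KPT}. From this literature we borrow the idea of covering the uncertainty by small sets, each with its own controller. Storing information in the environment is a known device in RL~\cite{PMK}, where the agent is given actions that write to it. The one-way lanes are inspired by Brownian ratchets~\cite{Reimann}. Peres, Popov and Sousi~\cite{PPS} study recurrence of walks that choose among known step distributions. Our drift estimates use Hajek's exponential supermartingale~\cite{Hajek} and drift over several steps, as in~\cite{FMM,MT}. The main new ingredient is Lemma~\ref{lem:union}.

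\section{Proof of Theorem~\ref{thm:steer}}\label{app:steer}

Running the chain for the stopping time of Definition~\ref{def:advance} is called a \emph{block}. Blocks are concatenated using the strong Markov property. Advancing on scale $T$ implies advancing on every larger scale. If jumps have length at most $k$, advancing at $x$ on scale $T$ depends only on the transitions from $B(x,kT)$. We call this \emph{locality}.

We begin with two elementary estimates.

\begin{lem}\label{lem:exp}
If $|\Delta|\le\nu$, $\E\Delta\ge\alpha>0$ and $0<\lambda\le\alpha/(2\nu^2)$, then $\E e^{-\lambda\Delta}\le1-\lambda\alpha/2$.
\end{lem}

\begin{lem}[Forcing]\label{lem:force}
For all $k$ and $\beta>0$ there is $\kappa\in(0,1)$ with the following property. Run a $k$-controllable MDP from $x$ with all action probabilities at least $\beta$, and let $L\ge1$. Each of the following sets is visited within $L/\kappa$ steps with probability at least $\kappa^L$:
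\begin{enumerate}
\item[(i)] $B(z,2k^3)$, for any $z\in\R^d$ with $\|z-x\|\le L$;
\item[(ii)] $\{x':w\cdot(x'-x)\ge L\text{ for all }w\in W(u,1/3)\}$, for any unit vector $u$.
\end{enumerate}
\end{lem}

The next lemma lets the chain pass a bounded number of interfaces near which we have no drift estimate.

\begin{lem}[Crossing]\label{lem:cross}
For positive integers $k,N,T,\ell$ and $\kappa\in(0,1)$, there is an integer $T'\ge T$ with the following property. Consider a Markov chain on a subset of $\Z^d$ with jumps of length at most $k$, a state $x$, a nonempty set $W$ of unit vectors, and at most $N$ hyperplanes $H_i=\{z:w_i\cdot z=b_i\}$ with $w_i\in W$. Suppose that:
\begin{enumerate}
\item[(a)] the chain advances $W$ on scale $T$ at every state of $B(x,kT')$ whose distance from each $H_i$ exceeds $\ell$;
\item[(b)] for each integer $L\ge1$, with probability at least $\kappa^L$, the chain started at $x$ visits $\{x':w_i\cdot(x'-x)\ge L\text{ for all }i\}$ within $L/\kappa$ steps.
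\end{enumerate}
Then the chain advances $W$ at $x$ on scale $T'$.
\end{lem}

It follows that a steerable family can follow a slowly turning direction field.

\begin{lem}[Steering rule]\label{lem:rule}
Let $\mG$ be a steerable family of $k$-controllable MDPs. There are an integer $T$, a number $\beta>0$, and a rule assigning to each state $x$ and unit vector $\xi$ a distribution $\Pi(x,\xi)$ on $\mA$ with all probabilities at least $\beta$, such that the following holds. Let $x$ be a state and $u$ a unit vector. Suppose a policy satisfies
\[
\pi(\cdot|x')=\Pi(x',\xi(x')),\qquad\|\xi(x')-u\|\le1/T\qquad\text{for all states }x'\in B(x,kT).
\]
Then under $\pi$ every $p\in\mG$ advances $W(u,4\eps)$ at $x$ on scale $T$.
\end{lem}

\begin{lem}[Union]\label{lem:union}
Let $d\ge2$. If $\mG^0$ and $\mG^1$ are steerable, finite-dimensional families of $k$-controllable MDPs, then $\mG^0\cup\mG^1$ is steerable.
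\end{lem}

We now prove the theorem. The family is a finite union of subfamilies of diameter at most $\delta_0=\eps/(16k^2)$. By Lemma~\ref{lem:union} and induction, it suffices to steer one such subfamily $\mG$.

Fix $q\in\mG$ and a unit vector $u$. At a state $x$, let $\bar v$ be the average of $v_q(x,a)$ over $a\in\mA$, and put $\gamma=1/(4k^2)$. The vector $v'=(u/(4k)-\gamma\bar v)/(1-\gamma)$ has norm at most $1/k$, so it is the mean displacement under $q$ of some mixture of actions. Play that mixture with probability $1-\gamma$, and a uniform action otherwise. This policy is exploring, and its mean displacement under $q$ is $u/(4k)$. Under any $p\in\mG$, the mean displacement differs from this by at most $2k\delta_0=\eps/(8k)$. Its inner product with each $w\in W(u,\eps)$ is therefore at least $\eps/(8k)$, and we may take $\sigma=1$. \qed

\subsection{Proof of Lemmas~\ref{lem:exp} and~\ref{lem:force}}

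In Lemma~\ref{lem:exp} we have $\lambda\nu\le1/2$. Since $e^{-z}\le1-z+z^2$ for $|z|\le1$, we get $\E e^{-\lambda\Delta}\le1-\lambda\alpha+\lambda^2\nu^2\le1-\lambda\alpha/2$.

For Lemma~\ref{lem:force}(i), suppose the chain is at distance $R>2k^3$ from $z$, and let $w$ be the unit vector toward $z$. For some action, the jump $J$ satisfies $\E[w\cdot J]\ge1/k$. Since $w\cdot J\le k$, this gives $\P(w\cdot J\ge1/(2k))\ge1/(2k^2)$. After such a jump, the squared distance to $z$ is at most
\[
R^2-R/k+k^2\le R^2-R/(2k)\le\big(R-1/(4k)\big)^2.
\]
So the ball is reached within $5kL$ steps with probability at least $(\beta/(2k^2))^{5kL}$. For (ii), apply this to $z=x+3(L+2k^3)u$, which is within $9k^3L$ of $x$. Both claims follow for a small enough $\kappa$. \qed

\subsection{Proof of Lemma~\ref{lem:cross}}

Let $\lambda=1/(2k^2T^3)$, and choose a positive integer $\ell_0$ with $Ne^{-\lambda\ell_0}\le1/2$. Starting from $r_0=0$, define
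\[
L_j=r_j+\ell+\ell_0,\quad t_j=\lceil L_j/\kappa\rceil,\quad n_j=\lceil2T(kt_j+1)\kappa^{-L_j}\rceil,\quad r_{j+1}=k(t_j+n_jT)+\ell,
\]
and put $T'=r_{N+1}$. For some $j\in\{0,\dots,N\}$, no hyperplane has its distance from $x$ in $(r_j,r_{j+1}]$. Call a hyperplane \emph{near} if this distance is at most $r_j$, and \emph{far} otherwise.

Define $\sigma$ as follows. Wait at most $t_j$ steps for the visit in (b) with $L=L_j$, and stop if it does not occur. If it occurs, the current state $s$ has $w_i\cdot s-b_i\ge\ell+\ell_0$ for every near $H_i$. In that case run $n_j$ blocks, stopping early if a block ends with $w_i\cdot s-b_i\le\ell$ for some near $H_i$. The chain stays within $r_{j+1}-\ell$ of $x$, hence more than $\ell$ away from the far hyperplanes. So (a) supplies each block, and $\sigma\le T'$.

By Lemma~\ref{lem:exp}, $e^{-\lambda w_i\cdot s}$ is a supermartingale along the block endpoints. By the maximal inequality, an early stop has conditional probability at most $Ne^{-\lambda\ell_0}\le1/2$. The expected number of blocks is thus at least $\kappa^{L_j}n_j/2$. Each block gains at least $1/T$ in conditional mean in every direction $w\in W$. Hence
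\[
w\cdot\E_x[s_\sigma-x]\ge-kt_j+\frac{\kappa^{L_j}n_j}{2T}\ge1 ,
\]
which proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:rule}}

Let $u_1,\dots,u_J$ be an $\eps$-net of the unit sphere. Let $\pi_1,\dots,\pi_J$ be the corresponding policies from Definition~\ref{def:advance}, with a common scale $T_0$ and a common lower bound $\beta$ on action probabilities. Put $\ell=kT_0+1$. Take $\kappa$ from Lemma~\ref{lem:force}, and $T'$ from Lemma~\ref{lem:cross} with parameters $k,2J,T_0,\ell,\kappa$. Put $b=3(kT'+\ell)$ and $T=b/\eps$.

Define $\Pi(x,\xi)=\pi_j(\cdot|x)$ for the least $j$ that passes the test
\begin{equation}\label{eq:test}
\dist(u_j\cdot x,\,b\Z)\le b\big(2-\|\xi-u_j\|/\eps\big).
\end{equation}
Any $j$ with $\|\xi-u_j\|\le\eps$ passes, so the rule is well defined.

Let $x,u,\pi$ be as in the lemma. By locality, we may assume that the hypothesis on $\pi$ holds at all states. Put $c_j=2-\|u-u_j\|/\eps$. At every state, the right side of~\eqref{eq:test} is within $1$ of $bc_j$. An index with $\|u-u_j\|>3\eps$ therefore never passes. Call the other indices \emph{relevant}. A relevant $j$ satisfies $W(u,4\eps)\subseteq W(u_j,\eps)$ and $u_j\in W(u,1/3)$.

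For each relevant $j$, consider the hyperplanes on which $u_j\cdot z\in b\Z\pm bc_j$. At most two of them lie within $kT'+\ell$ of $x$. List these, which gives at most $2J$ in all. Let $x'\in B(x,kT')$ be more than $\ell$ away from the listed hyperplanes. It is then more than $\ell$ away from the unlisted ones too.

So for each relevant $j$, the $1$-Lipschitz function $z\mapsto\dist(u_j\cdot z,b\Z)-bc_j$ has absolute value above $kT_0+1$ at $x'$. Every test thus has a constant outcome on $B(x',kT_0)$, and $\pi$ equals a single relevant $\pi_j$ there. This verifies hypothesis (a) of Lemma~\ref{lem:cross} for $W=W(u,4\eps)$. Lemma~\ref{lem:force}(ii) gives hypothesis (b). Since $T\ge T'$, the lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem:union}}

Let $\mG=\mG^0\cup\mG^1$. Take rules $\Pi^0,\Pi^1$ from Lemma~\ref{lem:rule} with common constants $T,\beta$, and take $\kappa$ from Lemma~\ref{lem:force}. Fix a unit vector $u$ and an orthonormal basis $f_1,\dots,f_{d-1},u$. Throughout, $M$ is sufficiently large. Constants in $O(\cdot)$ depend only on $d,k,T,\beta$ and the exponent $D$ of $\mG$. We use the coordinates
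\[
h=u\cdot x/M\in\R,\qquad y=(f_i\cdot x/M)_{i<d}\in\R^{d-1}.
\]
\emph{Forward} means increasing $h$.

\paragraph{Step 1: The lanes.}
Define the $12$-periodic functions
\[
\phi(h)=1-\cos(\pi h/6),\qquad\psi=\max\{\phi+\phi'-1/2,\ 0\}.
\]
We have $\phi+\phi'\ge1-\sqrt{1+\pi^2/36}>-1/2$ everywhere, and $\phi+\phi'\le1-\pi/6<1/2$ on $[9,12]$. Hence
\begin{equation}\label{eq:profile}
|\phi+\phi'-\psi|\le\tfrac12,\qquad\psi=0\text{ on }[9,12],\qquad\phi(9)=1 .
\end{equation}
Also $0\le\phi\le2$ and $|\phi'|\le0.53$, and $\phi,\phi',\psi$ all vanish on $12\Z$.

\emph{Layer} $n$ is the set $12n\le h<12n+12$. In Step 3 we choose for each layer a smooth function $\Omega_n:\R^{d-1}\to[-1,1]$ with
\begin{equation}\label{eq:Omega}
\|\nabla\Omega_n\|\le\eps,\qquad\|\nabla^2\Omega_n\|\le1 .
\end{equation}
Steps 1 and 2 hold uniformly over all such choices. For $j\in\Z^{d-1}$ and $x$ in layer $n$, put
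\begin{align*}
r^j(x)&=y-2j-\phi(h)\Omega_n(y)e_1, & \mu^j(x)&=M\big(1-\|r^j(x)\|_\infty\big),\\
V^j(x)&=u-\sum_{i<d}(y_i-2j_i)f_i+\psi(h)\Omega_n(y)f_1, & \xi^j(x)&=V^j(x)/\|V^j(x)\| .
\end{align*}
\emph{Lane} $j$ is the set where $r^j\in[-1,1)^{d-1}$. The lanes partition $\R^d$, and $\mu^j$ measures the margin to the walls of lane $j$. A point with $\mu^j>0$ lies in lane $j$, and lane $j$ lies in $\{\|y-2j\|_\infty\le3\}$. The \emph{type} of lane $j$ is $\sum_ij_i\bmod2$. Our policy is
\[
\pi(\cdot|x)=\Pi^{{\rm type}(j)}\big(x,\xi^j(x)\big)\qquad\text{for $x$ in lane }j .
\]
Its action probabilities are at least $\beta$.

We record some geometric facts. We have $\nabla(Mr^j_i)=f_i$ for $i\ge2$, and
\[
\nabla(Mr_1^j)=f_1-\phi'(h)\Omega_n(y)\,u-\phi(h)\sum_{i<d}\partial_i\Omega_n(y)f_i .
\]
These gradients have norm in $[1/2,2]$, so $\mu^j$ is $2$-Lipschitz. The gradients and $V^j$ are continuous across layers and $O(1/M)$-Lipschitz. So is $\xi^j$, because $\|V^j\|\ge1$.

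In lane $j$, the $f_1$-component of $V^j$ has absolute value at most $1+|\phi-\psi|\le2.03$, so $\|V^j\|\le2\sqrt d$. There we also have
\[
\nabla(Mr_1^j)\cdot V^j=-r_1^j-(\phi+\phi'-\psi)\,\Omega_n+\eta,\qquad|\eta|\le4\eps\sqrt d\le1/20,
\]
and $\nabla(Mr^j_i)\cdot V^j=-r^j_i$ for $i\ge2$. By~\eqref{eq:profile}, if $\pm r_i^j\ge3/4$ then $\mp\nabla(Mr_i^j)\cdot V^j\ge1/5$. Since $1/(20\sqrt d)\ge4\eps$, at every point of lane $j$ we obtain
\begin{equation}\label{eq:inward}
u\in W(\xi^j,4\eps),\qquad\text{and}\qquad
\mp\frac{\nabla r_i^j}{\|\nabla r_i^j\|}\in W(\xi^j,4\eps)\ \text{ whenever }\pm r_i^j\ge\tfrac34 .
\end{equation}

\paragraph{Step 2: A lane of the right type carries the system far forward.}
For $p\in\mG$, fix $\iota\in\{0,1\}$ with $p\in\mG^\iota$, and call lanes of type $\iota$ \emph{good}. Call a state \emph{exposed} if $\mu^j\ge-2k$ for some good lane $j$. Let $\lambda=1/(32k^2T^3)$. We claim that from every exposed state $x$ there is a stopping time $\sigma$, bounded uniformly in $x$ and $p$, such that
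\begin{equation}\label{eq:ride}
u\cdot\E_x[s_\sigma-x]\ge e^{\lambda M/5},\qquad |f_i\cdot(s_\sigma-x)|=O(M)\ \text{ surely, for all }i<d .
\end{equation}

Fix the good lane $j$, and drop it from the notation. Define
\[
Z=\sum_{i<d}\sum_{\pm}\exp\big(\lambda M(\pm r_i-1)\big),\qquad\text{so that}\qquad e^{-\lambda\mu}\le Z\le2d\,e^{-\lambda\mu}.
\]
If $\mu(x')>2kT$, then $B(x',kT)$ lies in the lane, and $\xi$ varies on it by at most $1/T$. Lemma~\ref{lem:rule} gives a block from $x'$ that advances $W(\xi(x'),4\eps)$. During this block, each $Mr_i$ changes by at most $2kT$.

Consider one term of $Z$. If $\pm r_i(x')\ge3/4$, then by~\eqref{eq:inward} and Taylor's formula, the mean change of $\pm Mr_i$ is at most $-1/(2T)+O(1/M)\le-1/(4T)$. By Lemma~\ref{lem:exp}, the term does not increase in mean. Otherwise, the term is at most $e^{-\lambda M/4+2\lambda kT}\le2e^{-\lambda M/4}$ after the block. So a block increases the mean of $Z$ by at most $4de^{-\lambda M/4}$.

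From a state with $Z\le1/8$, run $n_*=\lfloor e^{\lambda M/4}/(32d)\rfloor$ blocks, stopping early if a block ends with $\mu\le2kT$. Call this a \emph{ride}. At its end, $\E Z\le1/4$. Since $\mu\le2kT$ implies $Z\ge1/2$, an early stop has probability at most $1/2$. By~\eqref{eq:inward}, the mean forward displacement of a ride is at least $n_*/(2T)$.

It remains to reach $\{Z\le1/8\}$ from the exposed state $x$. For a constant $K$, let $z=x-K\sum_ir_i(x)f_i$. By~\eqref{eq:Omega}, $r(z)$ differs from $(1-K/M)r(x)$ by at most $K/(2M)$. Hence $\mu(z)\ge K/2-2k$. Choose $K$, independent of $M$, so that $Z\le1/8$ on $B(z,2k^3)$. By Lemma~\ref{lem:force}(i), this ball is reached within $O(1)$ steps with probability at least a constant $c>0$. Ride if it is reached, and stop otherwise.

The mean forward displacement is at least $cn_*/(2T)-O(1)\ge e^{\lambda M/5}$. The chain remains in $\{\|y-2j\|_\infty\le4\}$. This proves~\eqref{eq:ride}.

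\paragraph{Step 3: No lane carries the system far backward.}
Let $\tau_j$ be the first time at which $\mu^j\le2k$. A chain started with $\mu^j>2k$ stays in lane $j$ up to and including time $\tau_j$, because $\mu^j$ is $2$-Lipschitz. For $x$ in lane $j$, the ball $B(x+8Mf_1,2k^3)$ lies outside the lane. Repeated use of Lemma~\ref{lem:force}(i) therefore gives
\begin{equation}\label{eq:tbar}
\E_x\tau_j\le\bar t:=(8M/\kappa)\,\kappa^{-8M}
\end{equation}
for every $p\in\mG$ and every choice of the $\Omega_n$. We now choose the $\Omega_n$ so that, for all $p\in\mG$, all $j$, and all $x$ with $\mu^j(x)>2k$,
\begin{equation}\label{eq:back}
\E_x\Big[\max_{t\le\tau_j}\ u\cdot(x-s_t)\Big]=O(M^2).
\end{equation}

\emph{Windows and words.} Group the layers into \emph{windows} of $m$ consecutive layers, with $m$ specified below. Fix a smooth, compactly supported $\chi:\R^{d-1}\to[0,1]$ that equals $1$ on $[-4,4]^{d-1}$ and obeys the bounds~\eqref{eq:Omega}. Fix an integer $Q\ge2$ such that the translates of its support by $2Q\Z^{d-1}$ are disjoint.

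Assign the windows cyclically to the $Q^{d-1}$ classes of $\Z^{d-1}$ modulo $Q$. Lane $j$ \emph{owns} the windows assigned to its class. For each lane and each window it owns, we choose a word of $m$ signs $\omega_n^j\in\{\pm1\}$, one per layer. We then set
\[
\Omega_n(y)=\sum_j\omega_n^j\,\chi(y-2j),
\]
summing over the owners of the window that contains layer $n$. This satisfies~\eqref{eq:Omega}. In a window owned by $j$, the set $\{\mu^j>2k\}$ and the policy on it depend only on the word of $j$ for that window. So the words can be chosen separately.

\emph{Attempts.} Fix a lane $j$ and a window it owns. To simplify notation, let the window be $0\le h<12m$ and the word be $\omega=(\omega_0,\dots,\omega_{m-1})$. Let $\mathcal E$ be the set of states with $12m-k/M\le h<12m$ and $\|y-2j\|_\infty\le3$. It contains every state through which the chain can enter the window backward within lane $j$, and $|\mathcal E|=O(M^{d-1})$.

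An \emph{attempt} from $x_0\in\mathcal E$ ends at the first time $t\ge0$ at which one of the following occurs: $h<0$ (a \emph{crossing}), $h\ge12m$ (a \emph{retreat}), or $\mu^j\le2k$ inside the window (a \emph{failure}). Write $\cross_p(x_0)$ and $\fail_p(x_0)$ for the probabilities of a crossing and a failure. They depend on the $\Omega_n$ only through $\omega$. By~\eqref{eq:tbar}, an attempt has mean duration at most $\bar t$.

Let $\delta=1/(4\bar t^{\,2})$, and let $\mathcal N\subseteq\mG$ be a $\delta$-net with at most $\delta^{-D}$ elements. Since $\log\bar t=O(M)$, we can fix $m=O(M)$ such that $2^m\ge2|\mathcal E||\mathcal N|$ for all lanes and windows. We claim that some word satisfies
\begin{equation}\label{eq:word}
\cross_q(x_0)\le\fail_q(x_0)\qquad\text{for all }q\in\mathcal N,\ x_0\in\mathcal E .
\end{equation}

\emph{The guessing argument.} Given $q,x_0,\omega$, define an auxiliary chain with kernel $q$, started at $x_0$. At every state of the window, inside the lane or not, it uses $\Pi^{{\rm type}(j)}(x,\xi^j(x))$, where $\xi^j$ is computed with the constant $\omega_n$ in place of $\Omega_n(y)$. A jump to $h\ge12m$ is replaced by a jump to $x_0$. The chain stops when $h<0$.

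For $0\le n<m$, let $\zeta_n$ be the first time at which $h<12n+9+k/M$. Let $A_n$ be the event that $\zeta_n<\infty$ and, at that time,
\begin{equation}\label{eq:guess}
|y_1-2j_1-\phi(h)\omega_n|<1-2k/M .
\end{equation}
At time $\zeta_n$ we have $12n+9\le h<12n+9+k/M$, so $\phi(h)\ge1-k/M$. For a given state at that time, \eqref{eq:guess} therefore holds for at most one value of $\omega_n$.

Before time $\zeta_n$, the chain visits only layers above $n$ and a part of layer $n$ on which $\psi=0$. Its transitions up to that time do not depend on $\omega_0,\dots,\omega_n$. Now draw $\omega$ uniformly at random. Then $\omega_n$ is independent of the pair formed by $(\omega_{n+1},\dots,\omega_{m-1})$ and the path up to $\zeta_n$. This pair determines $A_{n+1},\dots,A_{m-1}$. By induction, $\P(\bigcap_nA_n)\le2^{-m}$.

Sum over $q\in\mathcal N$ and $x_0\in\mathcal E$. By the choice of $m$, there is a word $\omega$ for which $\P(\bigcap_nA_n\mid\omega)\le1/2$ for all of these pairs. Fix this word.

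Until its first crossing or failure, the auxiliary chain is a sequence of independent attempts from $x_0$. If a crossing comes first, every state it visited in the window had $\mu^j>2k$, so every $A_n$ holds. When $\cross_q(x_0)>0$, a crossing comes first with probability $\cross_q(x_0)/(\cross_q(x_0)+\fail_q(x_0))$. This ratio is thus at most $1/2$, which proves~\eqref{eq:word}.

\emph{From the net to the family.} Let $p\in\mG$, and pick $q\in\mathcal N$ within distance $\delta$. Attempts under $p$ and $q$ can be coupled step by step so that they differ with probability at most $\delta\bar t$. Hence
\[
\cross_p(x_0)\le\fail_p(x_0)+2\delta\bar t\qquad\text{for all }x_0\in\mathcal E .
\]
Start the true chain at a state with $\mu^j>2k$ and $h\ge12m$. Run it until time $\tau_j$ or until $h<0$, whichever is first. Each entry into the window starts an attempt, and the expected number of attempts is at most $\bar t$.

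Let $P_1$ and $P_2$ be the probabilities that the run ends in a crossing and in a failure. Summing the last inequality over the attempts gives $P_1\le P_2+2\delta\bar t^{\,2}=P_2+1/2$. Since $P_1+P_2\le1$, we get $P_1\le3/4$.

The windows owned by $j$ recur with period $\Lambda=12mMQ^{d-1}=O(M^2)$ in the direction $u$. To move backward by more than $(i+1)\Lambda$ by time $\tau_j$, the chain must cross $i$ of them in succession. This has probability at most $(3/4)^i$. The expectation in~\eqref{eq:back} is therefore at most $5\Lambda$.

\paragraph{Step 4: Conclusion.}
Fix $p\in\mG$. Every state of a good lane is exposed. So is every state of any other lane $j$ with $\mu^j\le2k$. Indeed, such a state has $\pm r_i^j\ge1-2k/M$ for some $i$ and some sign, and the good lane $j\pm e_i$ has margin at least $-2k$ there.

From an exposed state, use the stopping time of~\eqref{eq:ride}. Any other state has $\mu^j>2k$ in its own lane $j$. From there, wait for $\tau_j$ for at most $\lceil2\bar t\,\rceil$ steps, and stop if it has not occurred. By~\eqref{eq:tbar}, it occurs with probability at least $1/2$. The state is then exposed, and we continue with~\eqref{eq:ride}.

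In both cases the stopping time $\sigma$ is bounded uniformly in $x$ and $p$, and the displacement orthogonal to $u$ is $O(M)$. By~\eqref{eq:ride} and~\eqref{eq:back}, for all $w\in W(u,\eps)$ and large $M$,
\[
w\cdot\E_x[s_\sigma-x]\ge\eps\Big(\tfrac12e^{\lambda M/5}-O(M^2)\Big)-O(M)\ge1 .
\]
Thus $\mG$ is steerable. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put $G(r)=\min\{g(\sqrt{r/8}),\,1+r\}^{1/8}$, which is nondecreasing, unbounded and at least $1$. We use the following drift criterion.

\begin{lem}\label{lem:drift}
Consider a Markov chain on $\Z^d$ or $\Z_+^d$ with bounded jumps. Suppose that from every state $x$ of sufficiently large norm there is a stopping time $\sigma\le G(\|x\|)$ with $\E_x\|s_\sigma\|\le\|x\|-1/G(\|x\|)$. Then~\eqref{eq:main} holds for some finite $\mK$ and some $C$.
\end{lem}

The bounds~\eqref{eq:main} imply stability: in Definition~\ref{def:stable}, take a large ball containing $\mK$. So it suffices to build a policy that meets the hypothesis of Lemma~\ref{lem:drift}.

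\paragraph{The policy.} Let $\mF_k$ consist of the $k$-controllable members of the first $k$ families in Condition~\ref{cond:tame}. These families are finite-dimensional and increase to $\mF$. Theorem~\ref{thm:steer} and Lemma~\ref{lem:rule} give a rule $\Pi_k$ for $\mF_k$, with constants $T_k,\beta_k$. We may take $T_k$ nondecreasing and $\beta_k$ nonincreasing. For $x\ne0$, let
\[
V(x)=-\frac{x}{\|x\|}+\frac{\mathbf1}{2\sqrt d},\qquad\xi(x)=\frac{V(x)}{\|V(x)\|},
\]
and note that $1/2\le\|V\|\le3/2$. For positive radii with $R_{k+1}\ge4R_k$, define
\[
\pi^\star(\cdot|x)=\Pi_k(x,\xi(x))\qquad\text{when }R_k\le\|x\|<R_{k+1}.
\]
For $\|x\|<R_1$, play any fixed action.

For $k\ge2$, let $T'_k$ be given by Lemma~\ref{lem:cross} with parameters $k,\,1,\,T_k,\,kT_k+1$ and the constant $\kappa$ of Lemma~\ref{lem:force} for $(k,\beta_k)$. Let $T_k^*$ be given by Lemma~\ref{lem:cross} with parameters $k,\,d,\,T_k',\,kT_k'+k$ and $\beta_k^k/k$. These numbers do not depend on the radii. Each $R_k$ is taken large in terms of them, and in particular so that $G(R_k/2)\ge2T_k^*$.

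\paragraph{Drift on the lattice.} Fix $p\in\mF_{k-1}$ and a state $x$ with $R_k/2\le\|x\|<R_{k+1}/2$. Put $n=x/\|x\|$, $u=\xi(x)$ and $W=W(u,4\eps)$. Then $-n\cdot u\ge1/3$, so $-n\in W$. Let $\mathcal B=B(x,k(T_k^*+T_k'+T_k))$. For large $R_k$, every $x'\in\mathcal B$ satisfies
\[
R_{k-1}\le\|x'\|<R_{k+1},\qquad\|\xi(x')-u\|\le1/T_k,\qquad\big|\|x'\|-n\cdot x'\big|\le1 .
\]
By locality, we may take the policy to be uniform outside $\mathcal B$, so that all action probabilities are at least $\beta_k$.

Let $H=\{z:n\cdot z=R_k\}$. If $x'\in B(x,k(T_k^*+T_k'))$ is more than $kT_k+1$ away from $H$, then only one of $\Pi_{k-1},\Pi_k$ is used on $B(x',kT_k)$. Both rules apply to $p$, so the chain advances $W$ at $x'$ on scale $T_k$. Apply Lemma~\ref{lem:cross} with the normal $-n$, using Lemma~\ref{lem:force}(ii) for hypothesis (b). The chain then advances $W$ on scale $T_k'$ at every state of $B(x,kT_k^*)$.

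\paragraph{Drift on the orthant.} Now let $x\in\Z_+^d$, and consider an orthant version of $p$ for which Condition~\ref{cond:orthant} holds with this $k$. By locality, it advances $W$ on scale $T_k'$ at those states of $B(x,kT_k^*)$ whose coordinates all exceed $kT_k'+k$.

Let $I=\{i:x_i\le\|x\|/(4\sqrt d)\}$. For large $R_k$, the coordinates outside $I$ exceed $kT_k'+k$ throughout $\mathcal B$. For $i\in I$, we have $e_i\cdot u\ge1/(6\sqrt d)$, so $e_i\in W$. Thus hypothesis (a) of Lemma~\ref{lem:cross} holds for the hyperplanes $\{z_i=0\}$, $i\in I$.

A path of at most $k$ steps has at least $\beta_k^k$ times its probability under uniform actions. Using the second part of Condition~\ref{cond:orthant} $L$ times in succession gives hypothesis (b) with $\kappa=\beta_k^k/k$. So the orthant version advances $W$ at $x$ on scale $T_k^*$.

\paragraph{Conclusion.} In both cases, use $-n\in W$ and the inequality $\|x+z\|\le\|x\|+n\cdot z+\|z\|^2/(2\|x\|)$. For large $R_k$, we obtain a stopping time $\sigma\le T_k^*\le G(\|x\|)$ with
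\[
\E_x\|s_\sigma\|\le\|x\|-\frac1{T_k^*}+\frac{(kT_k^*)^2}{R_k}\le\|x\|-\frac1{2T_k^*}\le\|x\|-\frac1{G(\|x\|)} .
\]
The requirements on $R_k$ do not depend on the MDP, and each MDP in the theorem is covered by all large $k$. Lemma~\ref{lem:drift} now proves the theorem, except for its last sentence, which is proved in Section~\ref{app:det}.

\subsection{Proof of Lemma~\ref{lem:drift}}

Let $k$ bound the jumps. Put $\Psi(r)=\int_0^rG(t)^{-4}dt$ and $U(x)=e^{\Psi(\|x\|)}$. The function $\Psi$ is concave, and
\[
\frac r{\sqrt{1+r}}\le\frac r{G(r)^4}\le\Psi(r)\le r .
\]
Choose $r_0\ge1$ so that the drift hypothesis holds outside $\mK=\{\|x\|\le r_0\}$, and so that for $r\ge r_0$,
\[
G(r)\ge2k^2,\qquad kG(r)\le r,\qquad2G(r)^6\le e^{\Psi(r)/2}.
\]
For $x\notin\mK$, write $G=G(\|x\|)$ and $\Delta=\|x\|-\|s_\sigma\|$. Concavity gives $U(s_\sigma)\le U(x)e^{-\Delta/G^4}$. Lemma~\ref{lem:exp} with $\nu=kG$ and $\alpha=1/G$ then gives $\E_xU(s_\sigma)\le(1-1/(2G^5))U(x)$.

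Iterate these stopping times until one ends in $\mK$. Let $Y_i\notin\mK$ be the starting points of the successive stages. Stage $i$ lasts at most $G_i=G(\|Y_i\|)$ steps. Summing the two drift inequalities gives
\[
\E_x\sum_i\frac1{G_i}\le\|x\|,\qquad\E_x\sum_i\frac{U(Y_i)}{2G_i^5}\le U(x).
\]
Since $G_i\le e^{-\Psi(\|Y_i\|)/2}\,U(Y_i)/(2G_i^5)$, for every $\rho\ge0$ we have
\begin{equation}\label{eq:far}
\E_x\sum_iG_i\,\mathbb I\{\|Y_i\|\ge\rho\}\le U(x)\,e^{-\Psi(\rho)/2}.
\end{equation}
Take $\rho=8\|x\|^2$. Then $\Psi(\rho)\ge2\|x\|$, so the right side is at most $1$. The stages with $\|Y_i\|<\rho$ have total mean duration at most $G(\rho)^2\|x\|\le g(\|x\|)\|x\|$. This proves the first bound in~\eqref{eq:main}.

For the second bound, let $r>r_0$. Decomposing at the last visit to $\mK$ gives
\[
\P_x(\|s_t\|\ge r)\le\P_x(\tau_\mK>t)+\sum_{x'\in\mK}\sum_{i\ge1}\P_{x'}\big(s_1,\dots,s_i\notin\mK,\ \|s_i\|\ge r\big).
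\]
The first term tends to zero as $t\to\infty$. A stage that reaches norm $r$ starts at norm at least $r/2$. Applying~\eqref{eq:far} from $s_1$ therefore bounds the double sum by $|\mK|e^{r_0+k}e^{-\Psi(r/2)/2}$. Finally, $\Psi(r/2)/2\ge r/(4\sqrt{g(r)})\ge r/g(r)$ for large $r$. Bounded values of $r$ are absorbed into $C$. \qed

\subsection{Deterministic Policies}\label{app:det}

Suppose all members of $\mF$ are elliptic. Keep in $\mF_k$ only those with $p(x\pm e_i|x,a)\ge1/k$ throughout, which forces $k\ge2d$. For every unit $w$, some jump $\pm e_i$ has inner product at least $1/\sqrt d\ge1/(2k)$ with $w$. So Lemma~\ref{lem:force} now holds under every policy.

On $\Z^d$, exploration was used only through that lemma. Lemmas~\ref{lem:rule} and~\ref{lem:union}, and the definition of $\pi^\star$, only select at each state one of the policies already built. It therefore suffices to steer a family $\mG$ of diameter at most $\delta_0=\eps/(16k^2)$ by deterministic policies.

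Fix $q\in\mG$, an orthonormal basis $f_1,\dots,f_{d-1},u$, and a large $M$. Put $y_i=f_i\cdot x/M$, $K=8k^2/\eps$ and
\[
\Phi(x)=u\cdot x+KM\sum_{i<d}\cos y_i .
\]
At $x$, play an action $a$ that maximizes $\nabla\Phi(x)\cdot v_q(x,a)$. For $w\in W(u,\eps)$, write $w=(w\cdot u)(u+\sum_it_if_i)$ with $|t_i|\le1/\eps$, and put
\[
\Phi_w(x)=\Phi(x)+M\sum_{i<d}t_i\,(y_i-\sin y_i\cos y_i).
\]
We have $\nabla\Phi=u-K\sum_i(\sin y_i)f_i$ and $\nabla\Phi_w-\nabla\Phi=2\sum_it_i(\sin^2y_i)f_i$. Hence $\|\nabla\Phi\|\ge1$ and $\|\nabla\Phi_w-\nabla\Phi\|\le\|\nabla\Phi\|/(4k^2)$. For $p\in\mG$, it follows that
\[
\nabla\Phi_w\cdot v_p(x,a)\ge\|\nabla\Phi\|\Big(\frac1k-2k\delta_0-\frac1{4k}\Big)\ge\frac1{2k}.
\]
The Hessian of $\Phi_w$ is $O(1/M)$ uniformly in $w$, so for large $M$ the one-step drift of $\Phi_w$ is at least $1/(4k)$. Also $|\Phi_w(x)-w\cdot x/(w\cdot u)|\le C'$, with $C'$ independent of $x$ and $w$. So $w\cdot\E_x[s_T-x]\ge\eps(T/(4k)-2C')\ge1$ for large $T$. This completes the proof of Theorem~\ref{thm:main}. \qed

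\subsection{Proof of Corollary~\ref{cor:all}}\label{app:cor}

We use the following observation here and in Appendix~\ref{app:limits}. Suppose that jumps are bounded and that, for some unit $w$, the process $w\cdot s_t$ on $\Z^d$ has nonnegative conditional drift outside a bounded set. Then the policy is not stable. Otherwise $\E_x\tau_\mK<\infty$ for all $x$ and some ball $\mK$ containing that set. Optional stopping would give $w\cdot x\le\max_{z\in\mK}w\cdot z$ for all $x$, which is false.

If a homogeneous MDP is not controllable, compactness of the sphere gives a unit $w$ with $w\cdot v_p(x,a)\ge0$ for all $x$ and $a$. By the observation, it has no stable policy, even a history-dependent one. So every homogeneous MDP that admits a stable policy is controllable.

The homogeneous MDPs with jumps of length at most $k$ form a finite-dimensional family, and there are countably many computable MDPs. Theorem~\ref{thm:main} applies to the controllable members of the union of these families. \qed

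\section{Proof of Theorem~\ref{thm:limits}}\label{app:limits}

\paragraph{Part (a).} Fix $a\in\mA$. In $p^+$, action $a$ moves the state by $+1$ and all other actions move it by $-1$. In $p^-$ the signs are reversed. Both are controllable. Suppose $\pi$ is stable for both, and write $\pi_x=\pi(a|x)$. For some integer $r$, the mean hitting time of $r$ is finite from every $x>r$ under both MDPs. In particular, $0<\pi_x<1$ for $x>r$.

Start at $r+1$ and stop at $r$. Under $p^+$, let $U_x$ and $D_x$ be the mean numbers of up-steps and down-steps from $x$. Then $D_{r+1}=1$, $D_{x+1}=U_x$ and $U_x=D_x\pi_x/(1-\pi_x)$. Hence
\[
U_x=\prod_{z=r+1}^x\frac{\pi_z}{1-\pi_z}.
\]
Under $p^-$, the mean number of up-steps from $x$ is $1/U_x$. The two mean hitting times add up to at least $\sum_{x>r}(U_x+1/U_x)=\infty$, a contradiction.

\paragraph{Part (b).} On the axis $\Z e_1$, use $p^+$ and $p^-$. Off the axis, let every action move one nonzero coordinate other than the first by one unit toward zero. In each MDP, the policy that moves toward the origin satisfies the Lyapunov condition with $L(x)=\|x\|_1$. A common stable policy would contradict part (a).

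\paragraph{Part (c).} For $a\in\mA$ and an integer $K\ge1$, define a homogeneous MDP $p_{a,K}$ with deterministic jumps. Action $a$ jumps by $-e_1$. The other actions jump by the $d$ vectors
\[
Ke_1+e_2,\quad\dots,\quad Ke_1+e_d,\quad Ke_1-(e_2+\dots+e_d),
\]
each used at least once. These $d+1$ jumps span $\R^d$, and a strictly positive combination of them vanishes. So $p_{a,K}$ is controllable.

Given $\pi$, use at each state $x$ the jumps of $p_{a,1}$, where $a$ is a least likely action at $x$. The resulting MDP is controllable. Its first coordinate has drift $1-2\pi(a|x)\ge0$, so $\pi$ is not stable by the observation in Section~\ref{app:cor}.

\paragraph{Part (d).} Fix $a\in\mA$. Suppose $\pi(a|x)\le1-\delta$ outside a bounded set, for some $\delta>0$. For $K\ge1/\delta$, the first coordinate under $p_{a,K}$ then has nonnegative drift outside that set, contrary to stability. So there are states $x_n$ with $\|x_n\|\to\infty$ and $\pi(a|x_n)\to1$.

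Consider a homogeneous MDP in which $a$ leaves the state unchanged, while the other actions have deterministic jumps that surround the origin. There are at least $d+1$ other actions, so such an MDP exists, and it is controllable. A deterministic $\pi$ would stay at $x_n$ forever for all large $n$, contrary to stability. Finally, if $L$ has bounded sublevel sets and increments at most $\nu$, then $L(x_n)\to\infty$, while its drift at $x_n$ is at least $-\nu(1-\pi(a|x_n))\to0$. So the Lyapunov condition fails. \qed

\end{document}
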